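\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Jb}{\overline{\bm{J}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Optimal ensembles of non-interacting on-line students;\\ A staircase of learning curves for a linear teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest generalization error that can be reached by averaging $K$ non-interacting on-line students that see the same $tN$ examples in the same order.
The teacher is a linear perceptron with $N$ Gaussian weights, isotropic Gaussian inputs and Gaussian output noise of variance $\sigma^2$. We assume $\sigma>0$, or $\sigma=0$ and $t<1$.
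A student is an arbitrary one-pass algorithm with $S$ bits of memory.
Consider first a uniform average of independently randomized copies of one student, with $K=N^{\kappa+o(1)}$ and $S=N^{\beta+o(1)}\gg N\log N$, $\beta<2$.
At the thermodynamic limit the optimal error is a staircase function of $\kappa$.
Away from the jumps it equals $1/(2G_r)$, where $r=\lfloor\kappa/(2-\beta)\rfloor$ and $G_r$ is given by $2r+1$ differential equations.
Without noise, $G_0=e^t$ and $G_1=(e^{3t}+(3-2t)e^t)/4$.
The Bayes error of batch learning is reached if and only if $K$ grows faster than every power of $N$.
For different students combined with arbitrary fixed weights, the same lower bounds hold with $K$ replaced by the squared weighted sum of the student lengths.
\end{abstract}
\maketitle

\section{Introduction}

Methods such as bagging \cite{Breiman} train many learning machines separately and average their outputs.
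A basic question is whether the average can do something that no single machine of the same size can do, and how many machines this takes.

The question has been studied with statistical mechanics for batch learning \cite{Krogh} and for on-line learning \cite{Urbanczik,Hara,Miyoshi}.
In the on-line studies all students receive the same examples in the same order.
Hara and Okada \cite{Hara} solved the case of $K$ linear perceptrons that follow the gradient rule from random initial weights.
After $tN$ noiseless examples in dimension $N$ the error is $(1+1/K)e^{-t}/2$, so a large ensemble gains a factor of two.
Urbanczik \cite{Urbanczik} considered simple perceptrons with $1\ll K\ll N$ and rules that depend on a student's own local field.
He showed that one student with a transformed rule imitates the whole ensemble.
He also noted that a state large enough to hold the training set turns on-line learning into batch learning, and suggested that an ensemble may be an ineffective way to use a large state.

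Bounds that hold for all learning rules come from the theory of memory-limited learning.
For noiseless Gaussian regression, Sharan, Sidford and Valiant \cite{SSV} showed that a learner with $N^2/4$ bits needs $\Omega(N\log\log(1/\epsilon))$ examples to reach error $\epsilon$.
This was recently improved to $\Omega(N\log(1/\epsilon))$ for $O(N^2)$ bits \cite{OpenAI}; see \cite{Pensia} for related testing problems.
These bounds hold up to constant factors and restrict the total memory.
They do not apply to an ensemble whose members together could store the training set many times over.

In this paper we optimize over all learning rules, for ensembles of any polynomial size.
We use the linear teacher of \cite{Hara} and allow output noise of variance $\sigma^2$.
Each student may be any one-pass algorithm with $S$ bits of memory.
Our lower bounds assume $\sigma>0$, or $\sigma=0$ and $t<1$.
The latter is the range in which noiseless batch learning still makes errors.

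In the homogeneous case the students differ only in their random seeds and are averaged uniformly.
We find that the optimal learning curve changes only when $K$ passes a power of $N^2/S$, up to logarithmic factors, and we calculate it on every plateau.
For students of roughly the size of a perceptron, the jumps are near $K=N,N^2,N^3,\ldots$.
Below the first jump an ensemble is no better than the best single student.
Above it the ensemble is strictly better, but no polynomial size reaches batch learning.
If $\sigma\to0$ after $N\to\infty$, the successive curves decay like $e^{-t},e^{-3t},e^{-5t},\ldots$.

In the inhomogeneous case the students and the fixed weights for averaging are arbitrary.
We show that the weighted length of the students then takes the place of $\sqrt K$ in the lower bound.
In particular, a convex average of students with $o(N^2)$ bits can beat the best single student only if some members have diverging errors.

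The main new ingredient is Lemma~\ref{lem:valley}.
It bounds the correlation between a student and a product of data matrices, with one factor $\sqrt{S}/N$ for each stretch in which the product runs against the order of the examples.
Its proof uses Talagrand's inequality \cite{Talagrand} and the product structure of communication transcripts; a multiplicative loss of correlation also appears in the streaming XOR lemma \cite{Assadi}.
Self-avoiding products and dual vectors built from orthogonal families are borrowed from the theory of low-degree estimation \cite{Hopkins,Sohn}, although our students need not be polynomials.
The optimal students insert random sketches into matrix products, a device used for estimating matrix norms \cite{Sketch}.

\section{Model}

\subsection{Network structure and ensemble output}

The teacher $\bm B\in\mathbb{R}^N$ has independent standard Gaussian elements.
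The inputs $\bm x(m)$ have independent Gaussian elements of zero mean and variance $1/N$.
The outputs are
\begin{equation}
v(m)=\bm B\cdot\bm x(m)+\sigma\xi(m),\qquad m=1,\ldots,\lfloor tN\rfloor,
\end{equation}
where the $\xi(m)$ are standard Gaussian. The teacher, inputs and noise variables are independent.
The numbers $t>0$ and $\sigma\ge0$ are fixed as $N\to\infty$.
For the lower bounds we assume
\begin{equation}
\sigma>0,\qquad\text{or}\qquad \sigma=0\ \text{ and }\ t<1.
\label{H}
\end{equation}

For random vectors in $\mathbb{R}^N$ we write $\ip{\bm Y}{\bm Y'}=\E[\bm Y\cdot\bm Y']/N$ and $\|\bm Y\|^2=\ip{\bm Y}{\bm Y}$.
The Euclidean norm is $|\cdot|$.
Student $k$ returns a weight vector $\bm J^k$ of length $l_k=\|\bm J^k\|<\infty$.
The ensemble output for a new input $\bm x$ is $\Jb\cdot\bm x$, where
\begin{equation}
\Jb=\sum_{k=1}^KC_k\bm J^k,\qquad \Lambda=\Big(\sum_{k=1}^K|C_k|\,l_k\Big)^2 .
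\end{equation}
The weights $C_k$ are real constants, and we call $\sqrt\Lambda$ the weighted length.
A weight computed by a student from its own state can be absorbed into $\bm J^k$.

\subsection{Learning algorithm}

A student has a state $W\in\{0,1\}^S$, where $1\le S\le N^2$, and a random seed $\theta$.
The seeds are independent of the teacher and the examples, and cost no memory.
The student follows
\begin{equation}
W(0)=F_0(\theta),\qquad W(m)=F_m\big(W(m-1),\bm x(m),v(m),\theta\big),
\end{equation}
and returns a function $\bm J$ of its last state and $\theta$.
All these maps are arbitrary measurable functions and may depend on $N$, $K$, $t$ and $\sigma$.
A perceptron whose weights are stored to polynomial precision is a student with $S=O(N\log N)$.

An ensemble is {\it homogeneous} if all students use the same maps, their seeds are independent and identically distributed, and $C_k=1/K$.
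In an {\it inhomogeneous} ensemble the maps, the joint law of the seeds and the weights are arbitrary.

\section{Theory}

\subsection{Generalization error}

We omit the constant $\sigma^2/2$ caused by noise in the test output. The generalization error is then
\begin{equation}
\epsilon_g=\frac12\E\big(\bm B\cdot\bm x-\Jb\cdot\bm x\big)^2=\frac12\|\bm B-\Jb\|^2 .
\end{equation}
We analyze it with a nearly orthogonal family of random vectors.

Divide the examples into $L$ consecutive blocks of size $n$, and put $\delta=t/L$ and $\delta_N=n/N$.
For the upper bound we take $n=\lfloor tN/L\rfloor$.
For the lower bound we take $n=\lceil tN/L\rceil$ and append extra examples that the students ignore.
In both cases $\delta_N\to\delta$.
We always let $N\to\infty$ before $L\to\infty$, and all statements hold along subsequences of $N$.

Let $X_\ell$ be the $n\times N$ input matrix of block $\ell$, with output vector $\bm v_\ell$ and noise vector $\bm\xi_\ell$.
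Let $X,\bm v,\bm\xi$ be the stacked quantities, and put
\begin{equation}
U_\ell=X_\ell^TX_\ell-\delta_NI,\qquad \bm\eta_\ell=X_\ell^T\bm\xi_\ell .
\end{equation}

We use two standard facts about random matrices.
First, for a matrix with $N$ columns, $(\alpha+o(1))N$ rows and independent centered Gaussian elements of variance $1/N$, every moment of the operator norm is bounded in $N$.
Its squared singular values follow the Marchenko--Pastur law, and for $\alpha<1$ the smallest tends to $(1-\sqrt\alpha)^2$ in probability \cite{RMT}.
Second, the $U_\ell$ are asymptotically free \cite{Free}.
This means that $\tau(P)=\lim N^{-1}\E\,{\rm tr}\,P$ exists for every polynomial $P$ in the $U_\ell$, and that
$\tau(P_1(U_{\ell_1})\cdots P_q(U_{\ell_q}))=0$ whenever adjacent indices differ and every factor has $\tau=0$.
The first moments are $\tau(U_\ell)=0$ and $\tau(U_\ell^2)=\tau(U_\ell^3)=\delta$.

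A {\it word} $w=(w_1,\ldots,w_d)$ is a sequence of distinct letters from $\{1,\ldots,L\}$, and $|w|=d$.
We write $w^-=(w_2,\ldots,w_d)$, and $\ell w=(\ell,w_1,\ldots,w_d)$ for $\ell\notin w$.
Put $U_w=U_{w_d}\cdots U_{w_1}$ and
\begin{equation}
\bm a_w=U_w\bm B,\qquad \bm b_w=U_{w^-}\bm\eta_{w_1},
\end{equation}
with $\bm a_\emptyset=\bm B$ and $\bm b_\emptyset=0$.
For $w\ne\emptyset$ the combination
\begin{equation}
\bm f_w=U_{w^-}X_{w_1}^T\bm v_{w_1}=\bm a_w+\delta_N\bm a_{w^-}+\sigma\bm b_w
\label{f}
\end{equation}
depends only on the examples.

\begin{lemma}\label{lem:basis}
(i) We have $\ip{\bm a_w}{\bm a_{w'}}\to\delta^{|w|}\bm 1[w=w']$. The same limit holds for $\ip{\bm b_w}{\bm b_{w'}}$ if $w,w'\neq\emptyset$, and $\ip{\bm a_w}{\bm b_{w'}}=0$.

(ii) We have
\begin{equation}
U_wX^T\bm\xi=\bm b_w+\sum_{\ell\notin w}\bm b_{\ell w}+\bm e_w,\qquad
\limsup_{N}\|\bm e_w\|\le|w|\,\delta^{(|w|+1)/2}.
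\label{e}
\end{equation}
If $w$ and $w'$ have different sets of letters, then $\ip{\bm e_w}{\bm e_{w'}}=0$.

(iii) Every ensemble satisfies $\sigma\ip{\Jb}{\bm a_w}=\ip{\Jb}{U_wX^T\bm\xi}$.
\end{lemma}

\begin{pf}
(i) The first limit is $\tau(U_w^TU_{w'})$.
By freeness it vanishes if exactly one word is empty or if the last letters differ.
If both words end in $\ell$, write the middle factor as $U_\ell^2=\delta+(U_\ell^2-\delta)$.
The second part contributes zero, and the claim follows by induction.
Averaging over the noise and over $X_{w_1}$ gives
$\ip{\bm b_w}{\bm b_{w'}}=\delta_N\bm 1[w_1=w_1']\ip{\bm a_{w^-}}{\bm a_{w'^-}}$.
The mixed product is odd in $\bm\xi$.

(ii) We have $\bm e_\emptyset=0$, and for $d=|w|\ge1$,
\[
\bm e_w=U_{w^-}(U_{w_1}-I)\bm\eta_{w_1}+\sum_{j=2}^dU_w\bm\eta_{w_j}.
\]
The squared norm of the first term tends to $\delta^{d-1}\tau((U_{w_1}-1)^2(U_{w_1}+\delta))=\delta^{d+1}$.
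For the $j$th term put $U=U_{w_j}$ and $V=U_{w_{j-1}}\cdots U_{w_1}$.
Its squared norm tends to $\delta^{d-j}\tau(U^2V(U+\delta)V^T)$.
Freeness gives $\tau(U^2VUV^T)=0$ and $\tau(U^2VV^T)=\delta^j$, so this limit is again $\delta^{d+1}$.
The bound follows by the triangle inequality.
For each $\ell\in w$, every term of $\bm e_w$ is linear in $\bm\xi_\ell$ or linear in $U_\ell$, so its average over block $\ell$ is zero.
The vector $\bm e_w$ depends on no other blocks. This gives the orthogonality.

(iii) Given $X$, the vectors $\sigma\bm B-X^T\bm\xi$ and $\bm v=X\bm B+\sigma\bm\xi$ are jointly Gaussian, centered and uncorrelated, hence independent.
Since $\Jb$ is a function of $X$, $\bm v$ and the seeds, $\ip{\Jb}{U_w(\sigma\bm B-X^T\bm\xi)}=0$.
\end{pf}

\subsection{Correlation between a student and a word}

For a word of length $d$ put $w_{d+1}=\infty$.
A position $j\in\{2,\ldots,d\}$ is a {\it valley} if $w_{j-1}>w_j<w_{j+1}$.
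Let $\rho(w)$ be the number of valleys.
It counts the maximal stretches in which $w$ runs backward in time.
For a matrix or column vector $A$ with $N$ rows, put $\nu(A)=\|A\|_F^2/N$, where $\|\cdot\|_F$ is the Frobenius norm. Thus $\nu(I)=1$.

We first show that $S$ bits capture only a fraction $O(S/N^2)$ of one matrix $U_\ell$.

\begin{lemma}\label{lem:block}
If $W$ is a function of $(X_\ell,\bm\xi_\ell)$ with at most $2^S$ values, then
$\E\,\nu(\E[U_\ell\mid W])\le cS/N^2$, where $c$ depends only on $t$.
\end{lemma}

\begin{pf}
Fix a value $\omega$ of $W$ with probability $\pi_\omega>0$.
The conditional law of $X_\ell$ has density at most $1/\pi_\omega$ with respect to its Gaussian law.
Its relative entropy is therefore at most $\log(1/\pi_\omega)$.
Talagrand's inequality \cite{Talagrand} states that a law of relative entropy $h$ with respect to the standard Gaussian can be coupled to that Gaussian with mean squared distance at most $2h$.
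Hence we can couple $X'$, with the conditional law, and $X''$, with the Gaussian law, so that
$\E\|X'-X''\|_F^2\le(2/N)\log(1/\pi_\omega)$.
Now
\[
\E[U_\ell\mid W=\omega]=\E\big[(X'-X'')^TX'+X''^T(X'-X'')\big].
\]
The Cauchy--Schwarz inequality gives
\[
\big\|\E[U_\ell\mid W=\omega]\big\|_F^2\le\frac4N\log\frac1{\pi_\omega}
\Big(\E[\|X_\ell\|_{\rm op}^2\mid W=\omega]+\E\|X_\ell\|_{\rm op}^2\Big).
\]
Put $H=\log(1/\pi_W)$.
The average of the right side over $\omega$ is at most $(8/N)(\E H^2\,\E\|X_\ell\|_{\rm op}^4)^{1/2}$.
A union bound gives $\Pr(H>S\log2+y)\le e^{-y}$, so $\E H^2=O(S^2)$.
\end{pf}

These losses multiply along a word, once for each valley.

\begin{lemma}\label{lem:valley}
Let $\bm Y$ be $\bm a_w$ or $\bm b_w$. Every student and every ensemble satisfy
\begin{equation}
|\ip{\bm J}{\bm Y}|\le c\,\|\bm J\|\Big(\frac S{N^2}\Big)^{\rho(w)/2},\qquad
|\ip{\Jb}{\bm Y}|\le c\,\sqrt\Lambda\,\Big(\frac S{N^2}\Big)^{\rho(w)/2},
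\end{equation}
where $c$ depends only on $t$ and $L$.
\end{lemma}

\begin{pf}
The second bound follows from the first by summation, and the empty word is trivial.
Write $\bm Y=U_{w_d}\cdots U_{w_2}\bm\zeta$, where $\bm\zeta$ is $U_{w_1}\bm B$ or $\bm\eta_{w_1}$.
Let $W_\ell$ be the state after block $\ell$, and let $\mathcal F_\ell$ be generated by $\bm B,\theta,W_1,\ldots,W_\ell$.

Given $\bm B$ and $\theta$, the blocks $(X_\ell,\bm\xi_\ell)$ are independent, and $W_\ell$ is a function of $W_{\ell-1}$ and block $\ell$.
Prescribing $W_1,\ldots,W_L$ therefore puts one separate condition on each block.
So the blocks remain independent given $\mathcal F_L$, and block $\ell$ has the same law as it has given $\mathcal F_\ell$.
Since the letters of $w$ are distinct,
\begin{equation}
\E[\bm Y\mid\mathcal F_L]=M_{w_d}\cdots M_{w_2}\bm\mu,\qquad
M_\ell=\E[U_\ell\mid\mathcal F_\ell],\quad \bm\mu=\E[\bm\zeta\mid\mathcal F_{w_1}].
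\label{product}
\end{equation}

We assemble this product in order of time.
For $0\le\ell\le L$, the set of positions $\{j:w_j\le\ell\}$ splits into maximal intervals.
For each interval, multiply the corresponding factors of Eq.~(\ref{product}) and apply $\nu$.
Let $\Pi_\ell$ be the product of the resulting numbers.
Then $\Pi_\ell$ is $\mathcal F_\ell$-measurable, $\Pi_0=1$, and $\Pi_L=\nu(\E[\bm Y\mid\mathcal F_L])$.
If $\ell\notin w$, then $\Pi_\ell=\Pi_{\ell-1}$.

Suppose that $\ell=w_j$ with $j\ge2$.
The new interval has product $AM_\ell A'$, where $A$ and $A'$ are the products over the adjacent intervals at time $\ell-1$.
An absent interval is represented by $I$.
Thus $\Pi_\ell$ arises from $\Pi_{\ell-1}$ by replacing $\nu(A)\nu(A')$ with $\nu(AM_\ell A')$.
The matrices $A,A'$ are $\mathcal F_{\ell-1}$-measurable, and block $\ell$ is independent of $\mathcal F_{\ell-1}$.
Jensen's inequality and the Gaussian fourth moments give
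\begin{align}
\E[\nu(AM_\ell A')\mid\mathcal F_{\ell-1}]&\le\E[\nu(AU_\ell A')\mid\mathcal F_{\ell-1}]\nonumber\\
&=\frac{\delta_N}{N^2}\big(\|A\|_F^2\|A'\|_F^2+\|AA'\|_F^2\big)\le2\delta_N\nu(A)\nu(A').
\end{align}
Hence $\E[\Pi_\ell\mid\mathcal F_{\ell-1}]\le2\delta_N\Pi_{\ell-1}$.

If $j$ is a valley, both adjacent intervals are absent, so $\Pi_\ell=\Pi_{\ell-1}\nu(M_\ell)$.
Lemma~\ref{lem:block}, applied conditionally on $\mathcal F_{\ell-1}$, then replaces the factor $2\delta_N$ by $cS/N^2$.

Finally, suppose that $\ell=w_1$.
The conditional mean of $\nu(A\bm\mu)$ is at most that of $\nu(A\bm\zeta)$.
For either choice of $\bm\zeta$ this is at most $2\delta_N(1+\nu(\bm B))\nu(A)$.

Multiplying these bounds and using $\E\nu(\bm B)=1$, we get $\E\Pi_L\le c^2(S/N^2)^{\rho(w)}$.
Since $\bm J$ is $\mathcal F_L$-measurable, the Cauchy--Schwarz inequality finishes the proof.
\end{pf}

\subsection{Dynamics of order parameters}

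Put $\phi(\gamma)=\gamma/(1+\sigma^2\gamma)$ for $\gamma\ge0$.
This function is increasing and $1$-Lipschitz.
Define order parameters $\gamma_i(s)$ on $0\le s\le t$ by $\gamma_0=0$ and, for $i\ge1$,
\begin{equation}
\gamma_i(s)=1+
\begin{cases}
\displaystyle\int_0^s\phi(\gamma_i)\,ds'+\int_s^t\phi(\gamma_{i-1})\,ds', & i\text{ odd},\\[3mm]
\displaystyle\int_0^s\phi(\gamma_{i-1})\,ds'+\int_s^t\phi(\gamma_i)\,ds', & i\text{ even}.
\end{cases}
\label{gamma}
\end{equation}
Equivalently, $d\gamma_i/ds=(-1)^{i-1}\{\phi(\gamma_i)-\phi(\gamma_{i-1})\}$ is integrated forward from $s=0$ for odd $i$ and backward from $s=t$ for even $i$.
The first integration starts from $1$, and each later one starts from the value at which the previous one ended.
Extending $\phi$ by zero to negative arguments, we see that there is a unique solution. It is continuously differentiable, and $\gamma_i\ge1$.
We define
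\begin{equation}
G_r=G_r(t,\sigma)=\gamma_{2r+1}(t).
\end{equation}

These equations have a discrete counterpart.
Fix $r\ge0$ and let $\T$ be the set of words with $\rho(w)\le r$.
It is a finite tree with root $\emptyset$, in which the parent of $w$ is $w^-$.
A word in $\T$ can be cut into $2r+1$ possibly empty pieces that alternately increase and decrease.
It is determined by the assignment of its letters to the pieces. Therefore
\begin{equation}
\#\{w\in\T\text{ with a given set of $d$ letters}\}\le(2r+1)^d .
\label{count}
\end{equation}
Starting from the leaves, define
\begin{equation}
\Gamma_w=1+\delta\sum_{\ell:\,\ell w\in\T}\phi(\Gamma_{\ell w}),\qquad w\in\T.
\label{Gamma}
\end{equation}

\begin{lemma}\label{lem:limit}
$\Gamma_\emptyset\to G_r$ as $L\to\infty$.
\end{lemma}

\begin{pf}
For $w\neq\emptyset$ put $i(w)=2(r-\rho(w))+1$ if $w_1<w_2$, and $i(w)=2(r-\rho(w))+2$ if $w_1>w_2$.
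Placing $\ell$ in front of $w$ creates a valley exactly when $\ell>w_1<w_2$.
If $i(w)$ is odd, it follows that $i(\ell w)=i(w)$ for $\ell<w_1$ and $i(\ell w)=i(w)-1$ for $\ell>w_1$.
If $i(w)$ is even, these two cases are interchanged.
For $w\in\T$, the word $\ell w$ lies outside $\T$ exactly when $i(\ell w)=0$.

Put $\tilde\Gamma_w=\gamma_{i(w)}(w_1\delta)$ and $\tilde\Gamma_\emptyset=\gamma_{2r+1}(t)$.
The right side of Eq.~(\ref{Gamma}), evaluated at $\tilde\Gamma$, is then a Riemann sum for Eq.~(\ref{gamma}) with $|w|$ terms omitted.
Since $\phi$ is $1$-Lipschitz,
\[
|\Gamma_w-\tilde\Gamma_w|\le c\,\delta(|w|+1)+\delta\sum_{\ell:\,\ell w\in\T}|\Gamma_{\ell w}-\tilde\Gamma_{\ell w}|,
\]
with $c$ independent of $L$.
Iterating and using Eq.~(\ref{count}), we obtain
$|\Gamma_\emptyset-G_r|\le c\,\delta\sum_{d\ge0}(d+1)((2r+1)t)^d/d!$, which tends to zero.
\end{pf}

The numbers $\Gamma_w$ identify the best linear combination of the $\bm f_w$ with $w\in\T$.
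Put $y_\emptyset=1/\Gamma_\emptyset$ and $y_w=-y_{w^-}/(1+\sigma^2\Gamma_w)$.
Then $|y_w|\le1$, and for $w\neq\emptyset$,
\begin{equation}
y_w+y_{w^-}=-\sigma^2\Gamma_wy_w,\qquad \Gamma_wy_w=-\phi(\Gamma_w)\,y_{w^-}.
\label{y}
\end{equation}
Define
\begin{equation}
\bm J^*=-\sum_{w\in\T,\,w\ne\emptyset}\Gamma_wy_w\bm f_w,\qquad
\bm Z=\sum_{w\in\T}y_w(\bm a_w+\sigma\Gamma_w\bm b_w).
\end{equation}

\begin{lemma}\label{lem:Z}
As $N\to\infty$, we have $\|\bm B-\bm J^*-\bm Z\|\to0$, and both $\ip{\bm Z}{\bm B}$ and $\|\bm Z\|^2$ tend to $1/\Gamma_\emptyset$.
\end{lemma}

\begin{pf}
Expand $\bm B-\bm J^*$ by Eq.~(\ref{f}). Replacing $\delta_N$ by $\delta$ changes it by $o(1)$ in norm.
The coefficient of $\bm b_w$ is $\sigma\Gamma_wy_w$.
By Eqs.~(\ref{Gamma}) and (\ref{y}), the coefficient of $\bm a_w$ is $\Gamma_wy_w-(\Gamma_w-1)y_w=y_w$.
This includes $w=\emptyset$, because $\Gamma_\emptyset y_\emptyset=1$. The first claim follows.

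Lemma~\ref{lem:basis}(i) gives $\ip{\bm Z}{\bm B}\to y_\emptyset$.
For nonempty $w\in\T$ it also gives $\ip{\bm Z}{\bm f_w}\to\delta^{|w|}(y_w+y_{w^-}+\sigma^2\Gamma_wy_w)=0$.
Hence $\|\bm Z\|^2=\ip{\bm Z}{\bm B-\bm J^*}+o(1)\to y_\emptyset$.
\end{pf}

\subsection{Lower bound on the generalization error}

\begin{proposition}\label{prop:lower}
Assume (\ref{H}). If a sequence of ensembles satisfies $\|\Jb\|\le2$ and $\Lambda(S/N^2)^{r+1}\to0$, then $\liminf\epsilon_g\ge1/(2G_r)$.
\end{proposition}

\begin{pf}
By Lemma~\ref{lem:Z},
\[
2\epsilon_g=\|\bm B-\Jb\|^2\ge2\ip{\bm B-\Jb}{\bm Z}-\|\bm Z\|^2=\frac1{\Gamma_\emptyset}-2\ip{\Jb}{\bm Z}+o(1).
\]
In view of Lemma~\ref{lem:limit}, it suffices to prove
\begin{equation}
\lim_{L\to\infty}\limsup_{N\to\infty}|\ip{\Jb}{\bm Z}|=0 .
\label{goal}
\end{equation}
For fixed $L$ there are finitely many words, and Lemma~\ref{lem:valley} gives
\begin{equation}
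\ip{\Jb}{\bm a_w}\to0,\qquad\ip{\Jb}{\bm b_w}\to0\qquad(w\notin\T).
\label{hard}
\end{equation}
This is the only place where $\Lambda$ enters.
All other terms are bounded by using $\|\Jb\|\le2$.

{\it Case $\sigma>0$.}
Multiply Lemma~\ref{lem:basis}(iii) by $y_w$, insert Eq.~(\ref{e}), and sum over $w\in\T$.
For nonempty $w\in\T$, the vector $\bm b_w$ appears on the right with coefficient $y_w+y_{w^-}=-\sigma^2\Gamma_wy_w$.
Moving these terms to the left gives the exact identity
\begin{equation}
\sigma\ip{\Jb}{\bm Z}=\sum_{w\in\T}\ \sum_{\ell\notin w:\,\ell w\notin\T}y_w\ip{\Jb}{\bm b_{\ell w}}
+\Big\langle\Jb,\sum_{w\in\T}y_w\bm e_w\Big\rangle .
\end{equation}
The first sum tends to zero by Eq.~(\ref{hard}).
In the second, group the words by their sets of letters.
Lemma~\ref{lem:basis}(ii) and Eq.~(\ref{count}) give
\begin{equation}
\limsup_N\Big\|\sum_{w\in\T}y_w\bm e_w\Big\|^2\le\sum_d\binom Ld(2r+1)^{2d}d^2\delta^{d+1}
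\le\delta\sum_d\frac{d^2\,((2r+1)^2t)^d}{d!}.
\label{rem}
\end{equation}
This is $O(1/L)$, which proves Eq.~(\ref{goal}).

{\it Case $\sigma=0$, $t<1$.}
Here $\bm\xi$ is an auxiliary vector that does not affect the outputs, and $y_w=(-1)^{|w|}/\Gamma_\emptyset$.
Fix an integer $D$ and put $R=\sum_{|w|\le D}(-1)^{|w|}U_w$, where the sum includes words outside $\T$.
Equation~(\ref{e}) telescopes to
\[
RX^T\bm\xi=(-1)^D\sum_{|w|=D+1}\bm b_w+\sum_{|w|\le D}(-1)^{|w|}\bm e_w .
\]
We bound the first sum by Lemma~\ref{lem:basis}(i).
We bound the second as in Eq.~(\ref{rem}), with $d!$ in place of $(2r+1)^d$. Thus
\[
\limsup_N\big(\E\,\nu(RX^T)\big)^{1/2}=\limsup_N\|RX^T\bm\xi\|\le t^{(D+1)/2}+c_D\sqrt\delta,
\]
where $c_D$ does not depend on $L$.

Let $P=X^T(XX^T)^{-1}X$.
Since $\E[\bm B\mid X,\bm v]=P\bm B$, we have
\[
|\ip{\Jb}{R\bm B}|=|\ip{\Jb}{RP\bm B}|\le2\big(\E\,\nu(RP)\big)^{1/2}.
\]
With probability tending to one, all eigenvalues of $XX^T$ exceed $(1-\sqrt t)^2/4$.
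On this event $\nu(RP)\le4(1-\sqrt t)^{-2}\nu(RX^T)$.
The complementary event contributes $o(1)$, because $\nu(RP)\le\|R\|_{\rm op}^2$ and $\|R\|_{\rm op}$ has bounded moments.
Next,
\[
\Gamma_\emptyset\bm Z=R\bm B+\sum_{w\in\T,\,|w|>D}(-1)^{|w|}\bm a_w-\sum_{w\notin\T,\,|w|\le D}(-1)^{|w|}\bm a_w .
\]
The limiting squared norm of the middle sum is at most $t^{D+1}/(1-t)$.
The last sum is covered by Eq.~(\ref{hard}).
As $\Gamma_\emptyset\ge1$, we conclude that
\[
\limsup_N|\ip{\Jb}{\bm Z}|\le\frac{4\,(t^{(D+1)/2}+c_D\sqrt\delta)}{1-\sqrt t}+\frac{2\,t^{(D+1)/2}}{\sqrt{1-t}} .
\]
Letting $L\to\infty$ and then $D\to\infty$ proves Eq.~(\ref{goal}).
\end{pf}

\subsection{Construction of the students}

Let $\epsilon^*(N,K,S)$ be the infimum of $\epsilon_g$ over homogeneous ensembles of $K$ students with $S$ bits each.

\begin{proposition}\label{prop:upper}
Let $\sigma\ge0$, $t>0$ and $S/(N\log N)\to\infty$.
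Suppose that $r=0$, or that $K(S/(N^2\log N))^r\to\infty$.
Then $\limsup\epsilon^*\le1/(2G_r)$.
\end{proposition}

\begin{pf}
Fix $L$. We construct a student whose average over the seed is $\bm J^*$, at first with real-valued memory.
The seed consists of independent $N\times p$ matrices $Q_1,\ldots,Q_r$, where $p\le N$.
Their elements are independent centered Gaussians of variance $1/p$.
For a fixed vector $\bm z$,
\begin{equation}
\E\,Q_iQ_i^T=I,\qquad\E|Q_iQ_i^T\bm z|^2=\Big(1+\frac{N+1}p\Big)|\bm z|^2\le\frac{3N}p|\bm z|^2 .
\label{Q}
\end{equation}
Let a nonempty word $w\in\T$ have valleys $j_1<\cdots<j_\rho$.
In the product $\bm f_w=U_{w_d}\cdots U_{w_2}X_{w_1}^T\bm v_{w_1}$, insert $Q_iQ_i^T$ immediately to the right of $U_{w_{j_i}}$, for each $i\le\rho$.
Call the result $\hat{\bm f}_w$.
For example, $w=(2,1)$ gives $\hat{\bm f}_w=(U_1Q_1)(Q_1^TX_2^T\bm v_2)$.
The student returns
\[
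\bm J=-\sum_{w\in\T,\,w\neq\emptyset}\Gamma_wy_w\hat{\bm f}_w .
\]

By Eq.~(\ref{Q}), the average of $\bm J$ over the seed is $\bm J^*$.
To bound $\hat{\bm f}_w$, condition on the examples and remove its factors from the left.
We use the operator norm for each $U_\ell$ and Eq.~(\ref{Q}) for each $Q_iQ_i^T$.
The operator norms have bounded moments, so $\|\bm J\|^2\le c(N/p)^r$ with $c$ independent of $N$ and $p$.
The average of $K$ such students therefore satisfies
\begin{equation}
2\epsilon_g=\|\bm B-\bm J^*\|^2+\frac{\|\bm J-\bm J^*\|^2}K\le\frac1{\Gamma_\emptyset}+o(1)+\frac{c\,(N/p)^r}K .
\label{biasvar}
\end{equation}
For $r=0$ we have $\bm J=\bm J^*$, and the last term is absent.

We now show that $\bm J$ can be computed in one pass.
Call $U_{\ell_q}\cdots U_{\ell_1}Y_0$ a {\it forward chain} if $\ell_1<\cdots<\ell_q$ and $Y_0$ is either some $Q_i$ or $X_{\ell_0}^T\bm v_{\ell_0}$ with $\ell_0<\ell_1$. We allow $q=0$.
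The vector $X_\ell^T\bm v_\ell$ is accumulated by adding $v(m)\bm x(m)$ during block $\ell$.
If $Y$ is known before block $\ell$, then $Y'=U_\ell Y$ is obtained from $Y'=0$ by applying
\begin{equation}
Y'\leftarrow Y'+\bm x(m)\big(\bm x(m)^TY\big)-Y/N
\end{equation}
for each example of the block.
Hence every forward chain can be computed on-line.

Cut $\hat{\bm f}_w$ between $Q_i$ and $Q_i^T$ for every $i$.
The leftmost piece is a forward chain, since the letters increase after the last valley.
In each other piece the letters, read from right to left, first increase and then decrease.
Cutting that piece just to the left of its largest letter writes it as $Y_1^TY_2$, where $Y_1$ and $Y_2$ are forward chains.
The student therefore stores a bounded number of arrays of size at most $N\times p$, and multiplies them at the end.

It remains to round these arrays.
Consider the event that all elements of the $\bm x(m)$, $v(m)$ and $Q_i$ are at most $N$ in absolute value.
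Its complement has probability smaller than any power of $1/N$.
On this event all stored elements are bounded by a fixed power of $N$, since a chain has at most $L$ links.
We clip the elements at twice this bound and round them to multiples of $N^{-c_1}$ at every step.
Rounding errors add within a block, and grow by at most a power of $N$ at each link and in the final products.
For a large constant $c_1$ they change $\bm J$ by at most $1/N$ on this event.
Off the event, the rounded output is polynomially bounded and the exact output has a polynomially bounded fourth moment.
Thus rounding changes $\bm J$, and hence $\Jb$, by $o(1)$ in norm.

The rounded student uses at most $c_2Np\log N$ bits.
We choose $p=\lfloor S/(c_2N\log N)\rfloor$, so that the last term of Eq.~(\ref{biasvar}) tends to zero for $r\ge1$.
Therefore $\limsup\epsilon^*\le1/(2\Gamma_\emptyset)$ for every $L$, and Lemma~\ref{lem:limit} completes the proof.
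\end{pf}

\section{Results}

\subsection{Homogeneous ensembles}

The two bounds match, and give the optimal learning curve.

\begin{theorem}\label{thm:main}
Assume (\ref{H}) and $S/(N\log N)\to\infty$. Let $r\ge0$ be an integer, and suppose that
\begin{equation}
\Big(\frac{N^2\log N}S\Big)^r\ll K\ll\Big(\frac{N^2}S\Big)^{r+1},
\label{window}
\end{equation}
where $\ll$ means that the ratio tends to zero and the left condition is omitted for $r=0$. Then
\begin{equation}
\lim_{N\to\infty}\epsilon^*(N,K,S)=\frac1{2G_r(t,\sigma)} .
\end{equation}
The right condition alone implies $\liminf\epsilon^*\ge1/(2G_r)$.

In particular, let $S=N^{\beta+o(1)}$ with $1\le\beta<2$, and $K=N^{\kappa+o(1)}$ with $\kappa\ge0$.
If $\kappa/(2-\beta)$ is not a positive integer, the limit holds with $r=\lfloor\kappa/(2-\beta)\rfloor$.
\end{theorem}

\begin{pf}
The upper bound is Proposition~\ref{prop:upper}.
For the lower bound, since $G_r\ge1$, we need only consider ensembles with $\epsilon_g\le1/2$.
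These satisfy $\|\Jb\|\le2$.
Given the examples, the students are independent and identically distributed, so $\ip{\bm J^k}{\bm J^{k'}}\ge0$.
It follows that $\Lambda=l_1^2\le K\|\Jb\|^2\le4K$, and Proposition~\ref{prop:lower} applies.
\end{pf}

We next compare the steps with batch learning.
Under (\ref{H}), let $G_\infty$ be the unique positive solution of
\begin{equation}
G_\infty=1+t\,\phi(G_\infty).
\label{batch}
\end{equation}
The posterior covariance of $\bm B$ given all examples is $\sigma^2(\sigma^2+X^TX)^{-1}$.
For $\sigma=0$ it is the projection onto the kernel of $X$.
By the Marchenko--Pastur law its normalized trace tends to $1/G_\infty$.
Thus $1/(2G_\infty)$ is the limiting Bayes error of batch learning.

\begin{theorem}\label{thm:batch}
Assume (\ref{H}). Then $G_0<G_1<G_2<\cdots$ and $G_r\to G_\infty$.
If $N\log N\ll S\le N^\beta$ with $\beta<2$, then $\epsilon^*$ tends to the batch Bayes error if and only if $\log K/\log N\to\infty$.
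\end{theorem}

\begin{pf}
Put $\Delta_i=\gamma_i-\gamma_{i-1}$ and $g_i=\{(1+\sigma^2\gamma_i)(1+\sigma^2\gamma_{i-1})\}^{-1}>0$.
Subtracting consecutive equations (\ref{gamma}) gives, for odd $i\ge3$,
\[
\Delta_i(s)=\int_0^s(g_i\Delta_i+g_{i-1}\Delta_{i-1})\,ds'.
\]
For even $i\ge2$ the same holds with the integral over $[s,t]$.
Since $\Delta_1>0$, induction shows that $\Delta_i>0$ except at the endpoint where the integral is empty.
Hence $G_{r+1}=\gamma_{2r+3}(t)>\gamma_{2r+2}(t)=G_r$.

This monotonicity and Eq.~(\ref{gamma}) give $\max\gamma_i\le1+t\phi(\max\gamma_i)$.
The function $(1+t\phi(\gamma))/\gamma$ is strictly decreasing, so $\gamma_i\le G_\infty$.
The increasing limit $\gamma_\infty$ satisfies $\gamma_\infty(s)=1+\int_0^t\phi(\gamma_\infty)\,ds'$.
It is therefore constant and equal to $G_\infty$.

If $\log K/\log N\to\infty$, Proposition~\ref{prop:upper} applies for every $r$, and no ensemble can beat the Bayes error.
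Otherwise $K\ll(N^2/S)^{r+1}$ along a subsequence, for some $r$.
Along it, $\liminf\epsilon^*\ge1/(2G_r)>1/(2G_\infty)$.
\end{pf}

The lowest step is a familiar curve.
With $E=1/\gamma_1$, Eq.~(\ref{gamma}) reads $dE/ds=-E^2/(E+\sigma^2)$.
This is the equation for one linear perceptron with an optimally annealed learning rate.

For $\sigma=0$ all steps have a closed form.
Introduce the formal series $O(s)=\sum_r\gamma_{2r+1}(s)z^r$ and $V(s)=\sum_r\gamma_{2r}(s)z^r$.
Equation~(\ref{gamma}) becomes
\[
O'=O-V,\qquad V'=zO-V,\qquad O(0)-V(0)=1,\qquad V(t)=zO(t).
\]
With $q=\sqrt{1-z}$, this gives $O''=q^2O$, $O'(t)=q^2O(t)$ and $O'(0)=1$.
The first two relations yield $O(s)=O(t)\{\cosh q(t-s)-q\sinh q(t-s)\}$.
The third then yields
\begin{equation}
\sum_{r\ge0}G_r(t,0)\,z^r=\frac1{q^2\cosh qt-q\sinh qt}
=\frac2{q(1+q)}\sum_{j\ge0}\Big(\frac{1-q}{1+q}\Big)^je^{(2j+1)qt}.
\label{gf}
\end{equation}
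Up to the factor $1/(1-z)$, this is a known generating function for permutations counted by peaks \cite{Zhuang}.
The first coefficients are
\begin{align}
G_0&=e^t,\qquad G_1=\frac{e^{3t}+(3-2t)e^t}4,\nonumber\\
G_2&=\frac{e^{5t}+(5-6t)e^{3t}+(10-8t+2t^2)e^t}{16}.
\end{align}
Table~\ref{tab} shows the resulting errors at $t=0.9$.

\begin{table}[h]
\caption{Optimal error of a homogeneous ensemble for $\sigma=0$, $t=0.9$, $K=N^{\kappa}$ and $N\log N\ll S=N^{1+o(1)}$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcccc}
 & $0\le\kappa<1$ & $1<\kappa<2$ & $2<\kappa<3$ & batch\\ \hline
$\lim\epsilon^*$ & 0.203 & 0.112 & 0.084 & 0.050
\end{tabular}
\end{ruledtabular}
\end{table}

By Gronwall's inequality, $G_r(t,\sigma)$ is continuous at $\sigma=0$.
In the range (\ref{window}) we therefore have $\lim_{\sigma\downarrow0}\lim_{N\to\infty}\epsilon^*=1/(2G_r(t,0))$ for every $t>0$.
Since $(1-q)/(1+q)=z/4+O(z^2)$, Eq.~(\ref{gf}) gives
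\begin{equation}
\frac1{2G_r(t,0)}\sim\frac{4^r}2\,e^{-(2r+1)t}\qquad(t\to\infty).
\end{equation}
In this limit, each step raises the exponent of the learning curve by two.

\subsection{Inhomogeneous ensembles}

We now allow different rules, correlated seeds and weights of either sign.

\begin{theorem}\label{thm:inhom}
Assume (\ref{H}). For any sequence of ensembles, with any number of students,
\begin{equation}
\Big(\sum_k|C_k|\,l_k\Big)^2\ll\Big(\frac{N^2}S\Big)^{r+1}
\quad\Longrightarrow\quad
\liminf_{N\to\infty}\epsilon_g\ge\frac1{2G_r(t,\sigma)} .
\end{equation}
\end{theorem}

\begin{pf}
As before, only ensembles with $\epsilon_g\le1/2$ need be considered.
They satisfy $\|\Jb\|\le2$, and Proposition~\ref{prop:lower} applies.
\end{pf}

Since $\Lambda\le K\sum_kC_k^2l_k^2$, the staircase of Theorem~\ref{thm:main} cannot be improved by any inhomogeneous ensemble in which $\sum_kC_k^2l_k^2$ stays bounded.

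Next, suppose that the lengths $l_k$ are uniformly bounded, as in \cite{Hara}, and that $\sum_k|C_k|$ is bounded and $S=o(N^2)$.
Then Theorem~\ref{thm:inhom} applies with $r=0$, however large $K$ is.
For $\sigma=0$ and $t<1$ the bound is $e^{-t}/2$.
The error found by Hara and Okada for an infinite ensemble is thus optimal among all such ensembles, whatever their learning rules.

The students of Proposition~\ref{prop:upper} may be very poor predictors when used alone, and Theorem~\ref{thm:inhom} shows that this cannot be avoided.
If a convex average satisfies $\limsup\epsilon_g<1/(2G_r)$, then $\max_kl_k^2\ge c(N^2/S)^{r+1}$ for some $c>0$ and all large $N$.
For $S=o(N^2)$, the error of the worst member is then at least of the same order.

The lower bounds also hold for students that return nonlinear predictors $u_k(\bm x)$, with $l_k^2=\E\,u_k(\bm x)^2$.
Indeed, orthogonal projection onto the linear functions of $\bm x$ commutes with averaging, and increases neither the lengths nor the error.
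They therefore cover networks of any architecture whose state fits in $S$ bits.

\section{Conclusion}

We have optimized ensembles of non-interacting on-line students over all learning rules, for a Gaussian linear teacher with $\sigma>0$, or with $\sigma=0$ and $t<1$.
The analysis rests on the number of valleys in a product of data matrices.
Each valley reduces a student's squared correlation with the product by a factor of order $S/N^2$.
Random sketches attain this loss up to a logarithm.

In the homogeneous case, the optimal error is $1/(2G_r)$ throughout the range (\ref{window}).
For students with $N\log N\ll S\le N^\beta$, $\beta<2$, an ensemble of polynomial size can beat every single student, but only a superpolynomial ensemble matches batch learning.

In the inhomogeneous case, the same lower bounds hold in terms of the weighted length of the students.
Convex averages of students of bounded length and subquadratic memory never improve on the lowest step.

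Three cases are not settled here.
For exactly noiseless outputs and $t\ge1$ we have proved only the upper bound; the matching statement holds when $\sigma\to0$ after $N\to\infty$.
We have not determined the error inside the logarithmic windows around the jumps.
For inhomogeneous ensembles in which very long students cancel one another, our bound is in terms of $\Lambda$ and not of $K$ alone.

\end{document}
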